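# How Wide Must Bayesian In-Context Learning Be? Exact Bayes Gaps for Uniform Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform-attention Transformer compresses its context into the average of $m$ learned features. This paper determines how far the best such model stays from the Bayes predictor when both its encoder and its decoder are optimized. We study mixtures of Gaussian single-index tasks in dimension $d$, letting first the context length and then $d$ grow. For linear regression with noise variance $\sigma^2$ and $m\ge d$, the optimal ratio of Bayes Gap to Posterior Variance is $(1-2m/d^2)_+/\sigma^2+o(1)$. In particular, no subquadratic collection of nonlinear features improves on one step of gradient descent. For general links the ratio descends an explicit staircase, with a plateau between consecutive powers of $d$. At polynomial width it vanishes if and only if every link is a polynomial and $m\ge(1-o(1))\binom d{2D}$, where $D$ is the largest degree. The lower bounds allow infinite precision and arbitrary measurable decoders.

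## 1. Introduction

Pretrained Transformers can solve a new prediction problem from examples placed in their prompt (Brown et al., 2020). A leading explanation of this in-context learning (ICL) is that pretraining teaches the model to compute a posterior mean (Xie et al., 2022; Ma et al., 2025).

Wakayama & Suzuki (2025) make the explanation quantitative through the identity

$$\text{ICL risk}=\text{Bayes Gap}+\text{Posterior Variance}.$$

Their uniform-attention Transformer encodes each example as $m$ features, averages them, and decodes the average. The Bayes predictor is symmetric in the examples, so averaging is a natural design. Under a Hölder hypothesis with exponent $\alpha$, they bound the approximation part of the Bayes Gap by $m^{-2\alpha/(d+1)}$. This is small only at widths exponential in $d$, and it has no matching lower bound.

We ask for the exact dependence on width: *with the best possible $m$ features, how large is the Bayes Gap compared with the Posterior Variance?* Our contributions are as follows.

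1. **Determine the whole width–risk curve for linear regression (Theorem 3.2).** The optimum satisfies
$$\frac{\text{Bayes Gap}}{\text{Posterior Variance}}=\underbrace{\sigma^{-2}}_{\text{signal-to-noise ratio}}\ \underbrace{(1-2m/d^2)_+}_{\text{fraction of input pairs left out}}+\,o(1).$$
Quadratic features attain this value, and **no other features do better**.

2. **Identify a staircase for mixtures of nonlinear tasks (Theorem 3.3).** For $d^\ell\ll m\ll d^{\ell+1}$, the best encoder retains exactly the part of the score that is a polynomial of degree less than $\ell$ in the hidden index.

3. **Locate the width at which ICL becomes Bayesian (Theorem 3.4).** For polynomial links of largest degree $D$, the threshold is $d^{2D}/(2D)!$, including the constant. For a link such as $\tanh$, **no polynomial width suffices**.

Section 2 defines the model, and Section 3 states the results. Section 4 gives examples, and Section 5 discusses implications and limitations. All proofs are in the Appendix.

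**Related Work**

*(A) Optimal in-context predictors within an architecture.* Mahankali et al. (2024) prove that one gradient step is optimal for a single linear-attention layer; see also Zhang et al. (2024). For single-index targets, Letey et al. (2026) show that a reduced linear-attention block uses only the linear Hermite component, and Gu et al. (2026) compare two nonlinear one-layer designs. These analyses fix the form of the features or the readout. We optimize over both and constrain the width.

*(B) Pooled summaries.* Our models are Deep Sets (Zaheer et al., 2017). Wagstaff et al. (2019) and Young (2026) study what pooled models can represent, and the latter represents least squares with $d(d+3)/2$ features. Our question concerns optimal average risk when exact representation is out of reach. The efficiency of a *given* average is classical (Hansen, 1982; Clarke & Ghosh, 1995), and Proposition 3.1 adapts that theory. Polynomial approximate sufficient statistics, which underlie our upper bounds, appear in Huggins et al. (2017). Our contribution is the matching converse over all features.

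*(C) Dimension and memory lower bounds.* Degree staircases are known for kernel and random-feature regression (Ghorbani et al., 2021), and orthogonality is a standard tool for dimension lower bounds (Kamath et al., 2020). Here the decoder is nonlinear, and the relevant inner product changes with the task. Our first finite plateau occurs at the generative exponent of Damian et al. (2024). Quadratic memory barriers are known for high-precision streaming regression (Sharan et al., 2019; OpenAI, 2026). Memory does not explain our bounds: in our linear setting, averaged SGD is asymptotically efficient while storing $O(d)$ numbers (Polyak & Juditsky, 1992).

## 2. Problem Setup

### 2.1 Meta-Learning: Mixture of Single-Index Types

**Definition 2.1 (Prompt-generating process).**

1. Draw a type $I\in\{1,\dots,T\}$ with $\Pr(I=i)=\alpha_i>0$.
2. Draw $w$ uniformly from the unit sphere of $\mathbb R^d$, $d\ge2$, and set $f(x)=g_I(w\cdot x)$.
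3. Independently for each $t$, draw $x_t\sim N(0,I_d)$ and $\varepsilon_t\sim N(0,\sigma^2)$, and set $y_t=f(x_t)+\varepsilon_t$.

The length-$k$ prompt is $P^k=(x_1,y_1,\dots,x_k,y_k,x_{k+1})$.

**Assumption 2.2 (Links).** Each $g_i$ is smooth and nonconstant, and it and all its derivatives grow at most polynomially. No two links agree up to the reflection $z\mapsto-z$. The links, the weights and $\sigma>0$ do not depend on $d$.

### 2.2 Transformer Architecture

**Definition 2.3 (Uniform attention of width $m$).** An *encoder* is a locally Lipschitz map $\phi:\mathbb R^{d+1}\to\mathbb R^m$ of at most polynomial growth. With measurable *decoders* $\rho_k$, it defines

$$M(P^k)=\rho_k\Big(\frac1k\sum_{t=1}^k\phi(x_t,y_t),\,x_{k+1}\Big).$$

A *budgeted class* is a set of such models with a common bound on $\|\phi\|_\infty$, on the Lipschitz constant of $\phi$, and on that of each $\rho_k$ in its first argument. The bound may depend arbitrarily on $d$ and $m$.

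The network class of Wakayama & Suzuki (2025) is a budgeted class.

### 2.3 Risk

Let $R_k(M)=\mathbb E(f(x_{k+1})-M(P^k))^2$, and let $V_k$ be its minimum over all measurable predictors. For maximal context length $p$, the Posterior Variance and the Bayes Gap are

$$R_{\rm PV}=\frac1p\sum_{k=1}^pV_k,\qquad R_{\rm BG}(M)=\frac1p\sum_{k=1}^p\big(R_k(M)-V_k\big).$$

We study the *optimal relative Bayes Gap*

$$\Gamma_d(m)=\inf_\phi\ \liminf_{p\to\infty}\ \inf_{(\rho_k)}\frac{R_{\rm BG}(M)}{R_{\rm PV}}.$$

### 2.4 Primer on the Information Retained by an Encoder

Fix a type and drop its index. Let $P_w$ be the law of one example, and put $z=w\cdot x$. The score in a direction $u\perp w$ is $(u\cdot x)s$, where

$$s(z,y)=\frac{g'(z)(y-g(z))}{\sigma^2},\qquad \gamma=\mathbb Eg'(z)^2,\qquad \mathcal I_\infty=\mathbb Es^2=\frac{\gamma}{\sigma^2}.$$

Let $\mathcal V=\mathrm{span}(1,\phi_1,\dots,\phi_m)$. The *retained information* $\mathcal J_w$ is the Gram matrix of the $L^2(P_w)$-projections of the scores onto $\mathcal V$. As an operator on $w^\perp$, it satisfies $0\preceq\mathcal J_w\preceq\mathcal I_\infty$ and

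$$u^\top\mathcal J_wu=\max_{\psi\in\mathcal V}\ \mathbb E_w\big[2\psi\,(u\cdot x)s-\psi^2\big].\tag{1}$$

For each $y$, let $q_\ell(\cdot,y)$ be the $L^2$-projection of $s(\cdot,y)$ onto polynomials of degree less than $\ell$, under the law of $z$ given $y$. Define

$$\mathcal I_\ell=\mathbb E\,q_\ell(z,y)^2.$$

These numbers do not depend on $d$. The conditional laws have sub-Gaussian tails, so polynomials are dense and $\mathcal I_\ell\uparrow\mathcal I_\infty$.

## 3. Width Analysis of In-Context Learning

We first reduce the risk to the retained information, and then optimize the encoder. With the convention that a singular matrix has infinite inverse trace, set

$$\mathcal R(\phi)=\sum_{i=1}^T\alpha_i\gamma_i\,\mathbb E\operatorname{tr}\mathcal J_{i,w}^{-1}.$$

**Proposition 3.1 (Long-context risk).** Fix $d$ and $m$.

- (a) $kV_k\to\sigma^2(d-1)$.
- (b) Every model with encoder $\phi$ satisfies $\liminf_kkR_k(M)\ge\mathcal R(\phi)$. Every budgeted class $\mathcal M$ satisfies $\liminf_kk\inf_{M\in\mathcal M}R_k(M)\ge\inf_\phi\mathcal R(\phi)$.
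- (c) Suppose that all $\mathcal J_{i,w}$ are nonsingular and that the mean of $\phi$ determines $f$. Then one decoder, used at all lengths, achieves $kR_k\to\mathcal R(\phi)$.

Summing over $k$ gives $R_{\rm PV}\sim\sigma^2(d-1)(\log p)/p$ and

$$\Gamma_d(m)\ge\frac{\inf_\phi\mathcal R(\phi)}{\sigma^2(d-1)}-1.\tag{2}$$

### 3.1 Linear Tasks: The Exact Width–Risk Curve

*Can nonlinear features summarize the input Gram matrix more economically than its entries do?*

**Theorem 3.2 (Linear law).** Let $T=1$ and $g(z)=z$. If $m\ge d$ and $2m/d^2\to\beta\in[0,\infty)$, then

$$\lim_{d\to\infty}\Gamma_d(m)=\frac{(1-\beta)_+}{\sigma^2}.$$

*Proof Idea*: For the upper bound, pool $yx$ and as many products $x_ax_j$ as fit. For the lower bound, we construct a space of quadratic forms of codimension at most $m+1$ that the encoder cannot measure. Their fluctuations remain in every estimate.

The difficulty is that one space must work for most tasks, although a feature can be tiny under one task and huge under another. We use a random basis in which $w$ is sparse and condition on $y$ and all $|x_j|$. This leaves a Boolean cube on which the relevant norms are comparable. A polylogarithmic sample of such cubes then defines the required space.

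At $\beta=0$ the optimum is attained by $\hat w=\frac1k\sum_ty_tx_t$, which is one gradient step from zero. To first order, an encoder with $d^{1.99}$ arbitrary features gains nothing over these $d$ features.

### 3.2 Task Mixtures: A Staircase in the Width

*Which part of Bayesian inference does each power of $d$ buy?*

**Theorem 3.3 (Staircase).** Fix $\ell\ge1$ and put

$$\Gamma^{(\ell)}=\sum_{i=1}^T\alpha_i\frac{\mathcal I_{i,\infty}}{\mathcal I_{i,\ell}}-1\in[0,\infty].$$

If $m=o(d^{\ell+1})$, then $\liminf_d\Gamma_d(m)\ge\Gamma^{(\ell)}$. If $m/d^\ell\to\infty$, then $\limsup_d\Gamma_d(m)\le\Gamma^{(\ell)}$.

*Proof Idea*: On each cube, an $(m+1)$-dimensional space is almost orthogonal to most Walsh characters of degree above $\ell$. Hence only the low-degree part of the score survives. A central limit argument returns from the cube to the Gaussian index.

The first two levels have simple formulas. Let $v(y)=\mathrm{Var}(z\mid y)$. Integration by parts gives $\mathbb E[s\mid y]=\mathbb E[z\mid y]$ and $\mathrm{Cov}(s,z\mid y)=v(y)-1$, so

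$$\mathcal I_1=1-\mathbb E\,v(y),\qquad \mathcal I_2=\mathbb E\frac1{v(y)}-1.$$

More generally, $\mathbb E[s\,\mathrm{He}_b(z)\mid y]=\mathbb E[\mathrm{He}_{b+1}(z)\mid y]$ for the Hermite polynomials $\mathrm{He}_b$. Thus $\mathcal I_\ell$ first becomes positive at the generative exponent.

### 3.3 The Threshold for Bayes Optimality

**Theorem 3.4 (Sharp threshold).** Let $m\le d^{O(1)}$. Then $\Gamma_d(m)\to0$ if and only if all links are polynomials and

$$\liminf_{d\to\infty}\ m\Big/\binom d{2D}\ge1,\qquad D=\max_i\deg g_i.$$

Tasks of degree $D$ have only $d-1$ parameters and lie in a function space of dimension $O(d^D)$. The exponent $2D$ comes from the term $f(x)^2$ in the log-likelihood. The threshold does not depend on the number of types, because they share the top-degree features.

**Scope of the results.** Every lower bound is proved for the right side of (2). By Proposition 3.1(b), it therefore also holds for a budgeted class retrained for each $p$, with any amount of pretraining data. The bounds persist if the decoder is told the task type. The upper bounds use explicit encoders and a decoder that is not told $k$. We do not claim that these fit the particular norm budgets of Wakayama & Suzuki (2025).

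## 4. Examples

The theorems give the following limits of $\Gamma_d(m)$.

| Link | $d\ll m\ll d^2$ | $d^2\ll m\ll d^3$ | Width for a vanishing ratio |
|---|---|---|---|
| $z$ | $1/\sigma^2$ | $0$ | $d^2/2$ |
| $z^2$ | $\infty$ | finite and positive | $d^4/24$ |
| $\tanh z$ | finite and positive | finite and positive | superpolynomial |

## 5. Conclusion

We computed the optimal Bayes Gap of uniform attention along the whole width range for linear tasks, and on every polynomial plateau for mixtures of single-index tasks. We also found the exact width at which it becomes negligible relative to the Posterior Variance.

**Practical implications.** Below that width, the Bayes Gap remains comparable to the Posterior Variance, or larger, however long the context and the pretraining are. Deeper encoder and decoder networks do not change this. One must widen the pooled vector or change how the context is aggregated.

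**Limitations and Future Work.** The limits are sequential, and we do not bound the context length at which they become accurate. The proofs use Gaussian inputs and a rotation-invariant prior, so they lie outside the bounded-input assumptions of Wakayama & Suzuki (2025). For nonlinear links, the shape of the transition between two plateaus remains open.

## References

- Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli*.
- Brown, T. et al. (2020). Language models are few-shot learners. *NeurIPS*.
- Clarke, B. and Ghosh, J. K. (1995). Posterior convergence given the mean. *Ann. Statist.*
- Damian, A., Pillaud-Vivien, L., Lee, J. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
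- Gu, H., Xu, Y. and Zdeborová, L. (2026). In-context learning of single-index targets: Comparing kernel and feature learners. arXiv:2610.01712.
- Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*.
- Huggins, J., Adams, R. and Broderick, T. (2017). PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.
- Kamath, P., Montasser, O. and Srebro, N. (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*.
- Letey, M., Rysmakhanov, A., Lu, Y. M., Pehlevan, C. and Zavatone-Veth, J. (2026). What can linear attention learn from nonlinear teachers in-context? arXiv:2610.10761.
- Ma, T., Wang, T. and Samworth, R. (2025). Optimal in-context adaptivity and distributional robustness of Transformers. arXiv:2510.23254.
- Mahankali, A., Hashimoto, T. and Ma, T. (2024). One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. *ICLR*.
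- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
- Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
- Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Wagstaff, E. et al. (2019). On the limitations of representing functions on sets. *ICML*.
- Wakayama, T. and Suzuki, T. (2025). In-context learning is provably Bayesian inference: A generalization theory for meta-learning. arXiv:2510.10981.
- Xie, S. M., Raghunathan, A., Liang, P. and Ma, T. (2022). An explanation of in-context learning as implicit Bayesian inference. *ICLR*.
- Young, R. (2026). Characterizing the representational capacity of neural processes. arXiv:2605.24210.
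- Zaheer, M. et al. (2017). Deep Sets. *NeurIPS*.
- Zhang, R., Frei, S. and Bartlett, P. (2024). Trained Transformers learn linear models in-context. *JMLR*.

# Appendix

## A. Notation and Definitions

**Reference measure.** Fix a type. Let $P_0$ be the product of the $x$- and $y$-marginals of $P_w$, which does not depend on $w$. Then $dP_w/dP_0=\Lambda(z,y):=p(y\mid z)/p(y)$. For fixed $y$, the function $\Lambda$ is bounded and smooth in $z$, and has mean one under $N(0,1)$. Since $p(y)\le(2\pi\sigma^2)^{-1/2}$,

$$\Lambda(z,y)\ge\exp\big(-(y-g(z))^2/2\sigma^2\big).\tag{3}$$

**Sparse ensemble.** Fix $n<d$. Draw distinct indices $a,j_1,\dots,j_n$ uniformly, and put $S=\{j_1,\dots,j_n\}$. Let $w$ have independent uniform entries $\pm n^{-1/2}$ on $S$ and zeros elsewhere. Elements and subsets of $S$ are specified by their positions in this list.

For a Haar orthogonal matrix $O$, the pair $(Ow,Oe_a)$ is a uniform orthonormal pair, and $\phi(Ox,y)$ is again an encoder. Hence any bound on the ensemble average of $e_a^\top\mathcal J_w^{\pm1}e_a$ that holds for all width-$m$ encoders also holds for $\mathbb E\operatorname{tr}\mathcal J_w^{\pm1}/(d-1)$ under the spherical prior.

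**Cells.** Write $x_j=\epsilon_jr_j$ with $r_j=|x_j|$, and call $c=(y,r)$ a *cell*. Cells are always drawn from $P_0$, independently of the ensemble. Let $\langle\cdot\rangle_c$ denote the uniform average over the signs, and $\|\cdot\|_c$ the corresponding $L^2$ norm. Let $\Lambda_{\min}>0$ be the minimum of $\Lambda$ on the cell. It is a function of $(y,r_S)$, whose law does not depend on $d$.

Let $\mathcal V_c$ be the restriction of $\mathcal V$ to the cell, and $\Pi_c$ the orthogonal projection onto it. Put $\chi_C=\prod_{j\in C}\epsilon_j$ and $\lambda_c(C)=\|\Pi_c\chi_C\|_c^2$. Since $\sum_C\lambda_c(C)\le m+1$, a uniform $b$-element set $C$ satisfies

$$\mathbb E_C\,\lambda_c(C)\le(m+1)\Big/\binom db.\tag{4}$$

**Hypercontractivity.** A degree-$b$ polynomial $q$ in independent Gaussians or uniform signs satisfies $\|q\|_4\le3^{b/2}\|q\|_2$ (O'Donnell, 2014).

**Test functions for the linear link.** Identify $Q\in\mathbb R^{\binom d2}$ with $Q(x)=\sum_{|C|=2}Q_Cx^C$, where $x^C=\prod_{j\in C}x_j$. This is an isometry into Gaussian $L^2$.

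Let $\Xi$ be an orthogonal projection on $\mathbb R^{\binom d2}$, independent of the ensemble. For $j\in S$, obtain $Q_j$ from $\Xi e_{\{a,j\}}$ by deleting the entries whose pairs meet $S\setminus\{j\}$. Write

$$Q_j(x)=x_j(\nu_j\cdot x)+Q_j'(x),$$

where $\nu_j$ and $Q_j'$ involve only coordinates outside $S$. With $\mathbf 1_K=\mathbf 1\{|y|\le K\}$, define

$$L_j=\frac{\Lambda(z-w_jx_j,y)}{\Lambda(z,y)},\qquad \omega_j=\frac{\mathbf 1_K}{\langle\Lambda(z-w_jx_j,y)\rangle_c},\qquad \zeta=\sum_{j\in S}w_jQ_jL_j\omega_j,$$

$$Q=\sum_{j\in S}w_jQ_j,\qquad \nu=\frac1n\sum_{j\in S}\nu_j,\qquad \zeta^*=Q-(\nu\cdot x)s.$$

## B. Technical Lemmas

**Lemma B.1 (Lipschitz averages are Gaussian in total variation).** Let $U_t$ be i.i.d. with a positive density on $\mathbb R^{d+1}$. Let $F$ be locally Lipschitz, with $\mathbb E\|F(U_1)\|^2<\infty$. Then $k^{-1/2}\sum_{t\le k}(F(U_t)-\mathbb EF)$ converges to its Gaussian limit in total variation.

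**Lemma B.2 (Hermite encoder).** Suppose $\mathcal I_{i,\ell}>0$ for all $i$, and let $\delta\in(0,1)$. There is an encoder of width $O(d^\ell)$ whose mean determines $f$ and for which $\mathcal J_{i,w}\succeq(1-\delta)\mathcal I_{i,\ell}$ for all $i,w$.

**Lemma B.3 (From the cube to the Gaussian index).** Let $\iota_n$ be the maximum of $\langle\Lambda(2sq-q^2)\rangle_c$ over polynomials $q$ in $\epsilon_S$ of degree less than $\ell$. Then $\limsup_{n\to\infty}\mathbb E\iota_n\le\mathcal I_\ell$.

The last two lemmas concern $g(z)=z$.

**Lemma B.4 (Expansion of the test function).** For every $\delta>0$ there are $K,n,C$, independent of $d$ and $\Xi$, such that

$$\mathbb E\,\mathbb E_w(\zeta-\zeta^*)^2\le\delta^2,\qquad \mathbb E_w(L_j\omega_j)^8\le C,\qquad \mathbb E_w\zeta^2\le C.$$

**Lemma B.5 (A common unmeasured subspace).** Take $K,n$ from Lemma B.4 and any encoders of width $m=O(d^2)$. There is a random projection $\Xi$, independent of the ensemble, with $\dim\ker\Xi\le m+1$ and the following property. If $\psi=\psi_{w,a}\in\mathcal V$ is a function of $(w,a)$ with $\mathbb E\,\mathbb E_w\psi^2=O(1)$, then $\mathbb E|\mathbb E_w[\psi\zeta]|\to0$ as $d\to\infty$.

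## C. Proofs of the Main Results

### Proof of Proposition 3.1

**Step 1 (localization).** Reveal the type. Draw $w$ uniformly and $h\sim N(0,\tau I)$ on $w^\perp$. Generate the prompt from the normalization $w_k$ of $w+h/\sqrt k$, which is uniform by rotation invariance. Reveal $w$ as well, and condition on it.

By dominated convergence, $\sqrt k(f_{w_k}-f_w)\to g'(z)\,h\cdot x$ in $L^2$, jointly over $h$ and $x$. The map $h\mapsto g'(z)\,h\cdot x$ is $\sqrt\gamma$ times an isometry. Hence the lower limit of $k$ times the conditional risk is at least $\gamma\liminf_k\mathrm{mmse}(h\mid Z_k)$, where

$$Z_k=k^{-1/2}\sum_{t\le k}\big(\phi(x_t,y_t)-\mathbb E_w\phi\big).$$

**Step 2 (the limit experiment).** Let $\Delta_k$ be the normalized sum of the scores. By Lemma B.1, $(Z_k,\Delta_k)$ converges in total variation under $P_w$ to a Gaussian pair $(Z,\Delta)$.

The model is differentiable in quadratic mean. Its likelihood ratio is therefore $\exp(h\cdot\Delta_k-\mathcal I_\infty\|h\|^2/2)+o_P(1)$ (van der Vaart, 1998, Theorem 7.2). These ratios and their limit all have mean one, so they are uniformly integrable. Truncating them shows that, under $P_{w_k}$, the law of $Z_k$ converges in total variation to $N(Gh,\Sigma)$. Here $G=\mathrm{Cov}(Z,\Delta)$ and $\Sigma=\mathrm{Cov}(Z)$, so $G^\top\Sigma^+G=\mathcal J_w$.

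Thus $(h,Z_k)$ converges in total variation. The law of $h$ is fixed and square integrable, so truncating $h$ gives

$$\mathrm{mmse}(h\mid Z_k)\to\operatorname{tr}(\mathcal J_w+\tau^{-1}I)^{-1}.$$

Apply Fatou's lemma over $w$ and let $\tau\to\infty$. This proves the first claim in (b).

**Step 3 (budgeted classes).** Let the encoder $\phi_k$ vary within a class with budget $B$. By Arzelà–Ascoli, every subsequence has a further subsequence along which $\phi_k$ converges locally uniformly to an encoder $\phi$. The centered normalized sum of $\phi_k-\phi$ tends to zero in $L^2$ under $P_w$. By contiguity, it tends to zero in probability under $P_{w_k}$.

Add independent $N(0,\eta^2I_m)$ noise to $Z_k$. This changes $\sqrt{kR_k}$ by at most $B\eta\sqrt m$, and it turns weak convergence into convergence in total variation. The limit is a noisier version of the experiment in Step 2, so the same lower bound holds. Let $\eta\to0$.

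**Step 4 (attainment).** The tasks form a finite disjoint union of spheres and projective spaces. Under the hypotheses of (c), the mean map $\mu$ is a smooth embedding of this compact manifold. The covariance $\Sigma$ has constant rank because the example laws are mutually equivalent.

If the pooled vector $\bar\phi$ lies in a small tubular neighborhood of the image, take the nearest task $\tilde f$. Move its parameter by $\mathcal J^{-1}G^\top\Sigma^+(\bar\phi-\mu(\tilde f))$, with the matrices evaluated at $\tilde f$, then normalize and predict with the resulting task. Otherwise predict zero, which happens with probability $O(k^{-2})$. A Taylor expansion and the uniformly bounded moments of $\phi$ give $kR_k\to\mathcal R(\phi)$.

**Step 5 (Posterior Variance).** In Step 1, the full context carries Fisher information at most $\mathcal I_\infty I$ about $h$. The van Trees inequality bounds the mean squared error below by $(d-1)/(\mathcal I_\infty+\tau^{-1})$. Hence $\liminf kV_k\ge\sigma^2(d-1)$. Part (c) and Lemma B.2, with $\ell\to\infty$ and $\delta\to0$, give the reverse bound. ∎

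### Proof of Theorem 3.2

**Step 1 (upper bound).** Choose a set $E$ of $\min\{m-d,\binom d2\}$ pairs. Pool $yx$ to obtain $\hat v$. Pool $x_ax_j$ for $\{a,j\}\in E$ to obtain a symmetric matrix $\hat C$ that is zero elsewhere. Predict with $\hat w=\hat v-\hat C\hat v$.

Up to $O_{L^2}(1/k)$, the error $\hat w_a-w_a$ is the sample mean of

$$x_a\varepsilon+(x_a^2-1)w_a+\sum_{j\ne a:\ \{a,j\}\notin E}x_ax_jw_j.$$

These terms are orthogonal, and $\mathbb Ew_j^2=1/d$. Hence $kR_k\to d\sigma^2+d+1-2|E|/d$, which gives the upper bound.

**Step 2 (influence functions).** Use the sparse ensemble and put $\mathsf v=\mathbb E\,e_a^\top\mathcal J_w^{-1}e_a$. For a lower bound, we may pass to a subsequence on which $\mathsf v$ is bounded. Let $\psi$ be the $L^2(P_w)$-projection of $(x\cdot\mathcal J_w^{-1}e_a)s$ onto $\mathcal V$. Then $\mathbb E\,\mathbb E_w\psi^2=\mathsf v$ and

$$\mathbb E_w[\psi\,(u\cdot x)s]=u\cdot e_a\qquad(u\perp w).\tag{5}$$

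**Step 3 (testing).** Fix $\delta$, and take $K,n,\Xi$ from Lemmas B.4 and B.5. Put

$$\kappa=\nu\cdot e_a=\frac1n\sum_{j\in S}\|\Xi e_{\{a,j\}}\|^2.$$

Each pair $\{a,j\}$ is uniform, so $\mathbb E\kappa\ge1-(m+1)/\binom d2$. The $Q_j$ do not depend on the signs of $w$, so $\mathbb E\|Q\|^2\le\mathbb E\kappa$.

Recall that $s=\varepsilon/\sigma^2$, and that $x_a\varepsilon$ is orthogonal to $Q$. Expanding $\mathbb E_w(\psi-x_a\varepsilon-Q)^2\ge0$ and applying (5) with $u=e_a$ and $u=\nu$ gives

$$\mathbb E_w\psi^2\ge\sigma^2+2\mathbb E_w[\psi Q]-\|Q\|^2=\sigma^2+2\kappa-\|Q\|^2+2\mathbb E_w[\psi\zeta^*].$$

The two lemmas give $\mathbb E|\mathbb E_w[\psi\zeta^*]|\le\delta\sqrt{\mathsf v}+o(1)$. Therefore

$$\mathsf v+2\delta\sqrt{\mathsf v}\ge\sigma^2+1-\beta-o(1).$$

This holds for every sequence of encoders, so it transfers to the spherical prior. Let $\delta\to0$, and use (2) and $\Gamma_d\ge0$. ∎

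### Proof of Theorem 3.3

The upper bound follows from Lemma B.2 and Proposition 3.1. For the lower bound, fix a type and use the sparse ensemble with fixed $n\ge\ell$.

**Step 1 (optimize in each cell).** By (1),

$$e_a^\top\mathcal J_we_a\le\mathbb E_c[r_a^2\,\iota],\qquad \iota=\max_{\psi\in\mathcal V_c}\langle\Lambda(2\epsilon_as\psi-\psi^2)\rangle_c.$$

The maximizer $\psi$ is a weighted projection of $\epsilon_as$. Hence $\iota\le\langle\Lambda s^2\rangle_c$ and

$$\|\psi\|_c^2\le\langle\Lambda s^2\rangle_c/\Lambda_{\min}=O_P(1)\qquad(d\to\infty).$$

**Step 2 (remove high degrees).** Let $q$ be the average of $\epsilon_a\psi$ over the signs outside $S$. By Jensen's inequality, $\iota\le\langle\Lambda(2sq-q^2)\rangle_c$. For $A\subseteq S$,

$$\langle q\chi_A\rangle_c^2=\langle\psi\chi_{A\cup\{a\}}\rangle_c^2\le\lambda_c(A\cup\{a\})\,\|\psi\|_c^2.$$

If $|A|\ge\ell$, this is $o_P(1)$ by (4) and $m=o(d^{\ell+1})$. There are at most $2^n$ such coefficients, so $\iota\le\iota_n+o_P(1)$.

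**Step 3 (conclusion).** The dominating variable $r_a^2\langle\Lambda s^2\rangle_c$ has a fixed integrable law, and $r_a$ is independent of $\iota_n$. Thus $\limsup_d\mathbb E\,e_a^\top\mathcal J_we_a\le\mathbb E\iota_n$ for every sequence of encoders. Transfer this to the spherical prior and let $n\to\infty$. Lemma B.3 gives

$$\limsup_d\ \sup_\phi\ \frac{\mathbb E\operatorname{tr}\mathcal J_w}{d-1}\le\mathcal I_\ell.$$

By Jensen's inequality, $\mathbb E\operatorname{tr}\mathcal J_w^{-1}\ge(d-1)^2/\mathbb E\operatorname{tr}\mathcal J_w$. Sum over types and use (2). ∎

### Proof of Theorem 3.4

**Step 1 (nonpolynomial links).** If $\mathcal I_\ell=\mathcal I_\infty$, then $g'(z)(y-g(z))$ is a polynomial in $z$ for almost every $y$. Subtracting two such polynomials shows that $g'$ is a polynomial. So a nonpolynomial link makes every $\Gamma^{(\ell)}$ positive, and Theorem 3.3 rules out polynomial width.

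**Step 2 (necessity of the width).** Suppose $(m+1)/\binom d{2D}\le1-\delta$ along a subsequence. Take a type of degree $D$, and use the ensemble with $n=2D-1$. As a polynomial in $z$, the score $s$ has degree $n$ and a constant nonzero leading coefficient. The Walsh part of $\epsilon_as$ of degree $2D$ is therefore $\theta\chi_{S\cup\{a\}}$, where $\theta$ is a nonzero constant times $\prod_{j\in S}w_jr_j$.

Let $Y\in[0,1]$ be the squared distance from $\chi_{S\cup\{a\}}$ to the space of degree-$2D$ parts of elements of $\mathcal V_c$. As in (4), $\mathbb EY\ge\delta$. Minimizing separately in each cell gives

$$\mathcal I_\infty-\mathbb E\,e_a^\top\mathcal J_we_a=\mathbb E\min_{\psi\in\mathcal V}\mathbb E_w(\psi-x_as)^2\ge\mathbb E[XY],\qquad X=r_a^2\Lambda_{\min}\theta^2.$$

The variable $X$ is almost surely positive, and its law does not depend on $d$. Choose $\eta>0$ with $\Pr(X<\eta)\le\delta/2$. Then $\mathbb E[XY]\ge\eta\delta/2$. By Jensen's inequality this type contributes a positive constant to (2), and the other types contribute nonnegatively.

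**Step 3 (sufficiency).** Expand $s_i=\sum_bc_{ib}(y)\mathrm{He}_b(z)$. As in the proof of Lemma B.2, the features $c_{ib}(y)\mathrm{He}_{\mathbf b}(x)$ with $|\mathbf b|=b+1$ span all scores. Those of degree $2D$ are constant multiples of $\mathrm{He}_{\mathbf b}(x)$. They are shared between types and number $(1+o(1))\binom d{2D}$. The others number $O(d^{2D-1})$.

Append $y\,\mathrm{He}_{\mathbf b}(x)$ for $|\mathbf b|\le D$. Their means determine $f$. Testing (1) with a multiple of $(u\cdot x)\,y\,\mathrm{He}_{\deg g_i-1}(z)$ shows that $\mathcal J_{i,w}\succeq c_0$, for a constant $c_0>0$ independent of $d$.

Delete a random $o(1)$ fraction of the degree-$2D$ features to meet the width $m$. By Hermite orthogonality, the expected value of $\operatorname{tr}(\mathcal I_{i,\infty}I-\mathcal J_{i,w})$ is $o(d)$. Together with $\mathcal J_{i,w}\succeq c_0$, this shows that some deletion has $\mathcal R(\phi)=\sigma^2d+o(d)$. Apply Proposition 3.1(c). ∎

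## D. Proofs of the Technical Lemmas

### Proof of Lemma B.1

After discarding redundant coordinates, assume that the $b$ components of $F$ are linearly independent modulo constants. No proper subspace of $\mathbb R^b$ contains the range of the Jacobian almost everywhere. Otherwise a nontrivial combination of the components would have zero gradient almost everywhere, and would be constant.

Hence each new independent point increases the span of the Jacobians with positive probability, until the span is full. The map $(u_1,\dots,u_b)\mapsto\sum_tF(u_t)$ thus has full rank on a set of positive probability. By the coarea formula, its law has a nonzero absolutely continuous component.

Prokhorov's theorem states that normalized i.i.d. sums with finite nonsingular covariance converge in total variation whenever some partial sum has such a component. See Bally & Caramellino (2016) for the multivariate form. ∎

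### Proof of Lemma B.2

For each type, the coefficients of $q_\ell$ are smooth in $y$, since they solve a nonsingular linear system of conditional moments. A smooth cutoff in $y$ gives $q=\sum_{b<\ell}c_b(y)\mathrm{He}_b(z)$ with compactly supported $c_b$ and $\mathbb E[2sq-q^2]\ge(1-\delta)\mathcal I_\ell$.

Use the features $c_b(y)\mathrm{He}_{\mathbf b}(x)$ for all types and all multi-indices with $|\mathbf b|=b+1$. For a unit vector $u\perp w$, the function $(u\cdot x)\mathrm{He}_b(z)$ has pure Hermite degree $b+1$. So $(u\cdot x)q\in\mathcal V$, and (1) gives the information bound.

Under any task, each block of features has mean proportional to $(w^{\mathbf b})_{|\mathbf b|=b+1}$. Since the information is positive, at least one proportionality constant is nonzero. The mean therefore determines $w$ up to sign.

Finally, append $y\,\mathrm{He}_b(x_a)$ for $a\le d$ and $0\le b\le b_0$. Their means are $w_a^b\,\mathbb E[g_i(z)\mathrm{He}_b(z)]$. Choose $b_0$ so that any two distinct functions among the $g_i(\pm z)$ differ in a Hermite coefficient of order at most $b_0$. The mean now determines $f$. ∎

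### Proof of Lemma B.3

Absorb the signs of $w$, and write $z=\sum_{j\le n}t_j\epsilon_j$ with $t_j=r_j/\sqrt n$. Almost surely, $\max_jt_j\to0$ and $\sum_jt_j^2\to1$. Fix such a sequence and fix $y$. Averages of continuous functions of $z$ with polynomial growth then converge to their Gaussian averages.

**Step 1 (the maximizer is bounded).** By hypercontractivity and Cauchy–Schwarz, there is $K=K(\ell)$ such that $\langle q^2\mathbf 1\{|z|>K\}\rangle_c\le\|q\|_c^2/2$ for all large $n$ and all $q$ of degree less than $\ell$. Hence

$$\langle\Lambda q^2\rangle_c\ge\tfrac12\|q\|_c^2\min_{|z|\le K}\Lambda(z,y).$$

The maximizer has $\langle\Lambda q^2\rangle_c\le\langle\Lambda s^2\rangle_c=O(1)$, so $\|q\|_c=O(1)$.

**Step 2 (the residual has no low-degree part).** Put $F=\Lambda(s-q_\ell)$, viewed as a function of $z$. For $b<\ell$ and standard Gaussian $\xi$, the definition of $q_\ell$ gives $\mathbb EF^{(b)}(\xi)=\mathbb E[F(\xi)\mathrm{He}_b(\xi)]=0$. For $|A|=b$,

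$$\langle F\chi_A\rangle_c=\Big(\prod_{j\in A}t_j\Big)\,\mathbb E\,F^{(b)}\Big(\sum_{j\notin A}t_j\epsilon_j+\sum_{j\in A}t_j\upsilon_j\Big),$$

where the $\upsilon_j$ are independent and uniform on $[-1,1]$. The expectation tends to zero uniformly in $A$, and $\sum_{|A|=b}\prod_{j\in A}t_j^2=O(1)$. So the Walsh part of $F$ of degree less than $\ell$ has norm $o(1)$.

**Step 3 (conclusion).** At the maximizer,

$$\iota_n\le\langle\Lambda q_\ell^2\rangle_c+2\langle Fq\rangle_c\to\mathbb E[q_\ell^2\mid y].$$

Also $0\le\iota_n\le\langle\Lambda s^2\rangle_c$. These upper bounds are conditional expectations of variables with a fixed integrable law, so they are uniformly integrable. Take expectations. ∎

### Proof of Lemma B.4

Norms are under $P_w$ unless stated otherwise. Constants $C$ depend only on $\sigma$, and constants $C_K$ also on $K$.

**Step 1 (moments).** We have $L_j=\exp(-w_jx_js-x_j^2/(2n\sigma^2))$, where $x_j$ and $s$ are independent Gaussians. For large $n$,

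$$\|L_j\|_{16}\le C,\qquad \|L_j-1+w_jx_js\|_8\le C/n.$$

Also $\|Q_j\|_4\le3$, and $\Lambda\le C_K$ on $\{|y|\le K\}$. By (3) and Jensen's inequality,

$$\omega_j\le\exp\big((K^2+\|r_S\|^2/n)/2\sigma^2\big),$$

which is bounded in $L^{16}(P_0)$ for large $n$. The central limit theorem gives $\omega_j\to\mathbf 1_K$ in probability. Thus $\eta_n:=\|\omega_j-\mathbf 1_K\|_{L^8(P_0)}\to0$. Hölder's inequality now gives the last two claims for each fixed large $n$.

**Step 2 (expansion).** Write $\zeta-\zeta^*=E_1+E_2+E_3+E_4$, where

$$E_1=\sum_jw_jQ_j(\omega_j-\mathbf 1_K),\qquad E_2=\sum_jw_jQ_j(L_j-1)(\omega_j-\mathbf 1_K),$$

$$E_3=\mathbf 1_K\Big(\sum_jw_jQ_jL_j-\zeta^*\Big),\qquad E_4=-(1-\mathbf 1_K)\zeta^*.$$

For $E_1$, change measure to $P_0$ at cost $C_K$. Neither $Q_j$ nor $\omega_j$ depends on the signs of $w$, so averaging over those signs removes the cross terms. Hence $\mathbb E\|E_1\|_2^2\le C_K\eta_n^2$.

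The triangle and Hölder inequalities give $\|E_2\|_2\le C_K\eta_n$.

Up to $O_{L^2}(n^{-1/2})$, the bracket in $E_3$ equals

$$-\frac sn\sum_{j\in S}\big[(x_j^2-1)(\nu_j\cdot x)+x_jQ_j'(x)\big].$$

The summands are orthogonal, have squared norm at most $2$, and are independent of $s$. So $\|E_3\|_2\le Cn^{-1/2}$.

Finally, $\zeta^*$ is a quadratic polynomial in Gaussians with $\mathbb E\|\zeta^*\|_2^2\le1+\sigma^{-2}$. Hypercontractivity gives $\mathbb E\|E_4\|_2^2\le C\Pr(|y|>K)^{1/2}$. Choose $K$ large, and then $n$ large. ∎

### Proof of Lemma B.5

**Step 1 (construction).** Sample $J=\lceil\log^5d\rceil$ independent cells. Define the linear map $H:\mathcal V\to\mathbb R^{\binom d2}$ by

$$(H\psi)_C=\frac1J\sum_{c\text{ sampled}}\mathbf 1_K\langle\psi x^C\rangle_c.$$

Let $\Xi$ be the projection onto the orthogonal complement of its range. Then $\dim\ker\Xi\le m+1$.

Fix $j\in S$ and put $S'=S\setminus\{j\}$. Let $\mathcal P$ be the set of pairs disjoint from $S'$. In each cell, $\Lambda_j:=\Lambda L_j\omega_j$ is a nonnegative function of $\epsilon_{S'}$ with mean $\mathbf 1_K$. Therefore

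$$\Lambda_j=\mathbf 1_K\Big(1+\sum_{\emptyset\ne A\subseteq S'}\theta_A\chi_A\Big),\qquad|\theta_A|\le1.\tag{6}$$

Put $h_c=(\langle\Lambda_j\psi x^C\rangle_c)_{C\in\mathcal P}$. Then $\mathbb E_w[\psi Q_jL_j\omega_j]=Q_j\cdot\mathbb E_ch_c$, where the expectation is over a fresh cell.

**Step 2 (the sample represents all cells).** Let $F$ be the average of $\Lambda_j\psi$ over $\epsilon_{S'}$. Bessel's inequality gives $\|h_c\|\le\|r\|_\infty^2\|F\|_c$. Cauchy–Schwarz over $\epsilon_{S'}$ gives

$$\|F\|_c^2\le2\langle\Lambda\psi^2\rangle_c\,\langle\Lambda L_j^2\omega_j^2\rangle_c.$$

Here we used that the partial average of $\Lambda L_j^2\omega_j^2$ depends only on $\epsilon_j$, and so is at most twice its mean.

The last factor has a bounded fourth moment, by Lemma B.4 and $\Lambda\le C_K$ on $\{|y|\le K\}$. The $L^8$ norm of $\|r\|_\infty^2$ is $O(\log d)$. Hölder's inequality with exponents $2,8,8$ yields

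$$\big(\mathbb E_c\|h_c\|^{4/3}\big)^{3/4}=O(\log d)\,(\mathbb E_w\psi^2)^{1/2}.$$

Independent centered vectors in a Hilbert space satisfy $\mathbb E\|\sum_t\xi_t\|^{4/3}\le2^{4/3}\sum_t\mathbb E\|\xi_t\|^{4/3}$, by symmetrization and Jensen's inequality. The function $\psi$ is independent of the sampled cells. So the sample mean $\bar h$ of $h_c$ obeys

$$\mathbb E\|\bar h-\mathbb E_ch_c\|=O(J^{-1/4}\log d)\to0.$$

Since $\|Q_j\|\le1$, it remains to show that $Q_j\cdot\bar h\to0$ in probability.

**Step 3 (norms on the sampled cells).** The maxima of $\|r_S\|^2$, $\langle\Lambda\psi^2\rangle_c$ and $\|r\|_\infty^2$ over the sample are $O_P(\log J)$, $O_P(J)$ and $O_P(\log d)$, respectively. Since $|z|\le\|r_S\|$, inequality (3) gives

$$\max_{c\text{ sampled}}\mathbf 1_K\|\psi\|_c\le\exp\big(O_P(\log\log d)\big).\tag{7}$$

**Step 4 (the constant term).** The constant in (6) contributes $Q_j\cdot H\psi$ to $Q_j\cdot\bar h$. By the construction of $\Xi$, this equals $(Q_j-\Xi e_{\{a,j\}})\cdot H\psi$. Given $a$, $j$ and the sample, any pair meets $S'$ with probability at most $2n/(d-2)$. Thus $\mathbb E\|Q_j-\Xi e_{\{a,j\}}\|^2=O(1/d)$. Also $\|H\psi\|\le\max_c\mathbf 1_K\|r\|_\infty^2\|\psi\|_c$. By (7), the contribution is $o_P(1)$.

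**Step 5 (the other terms).** Fix a nonempty $A\subseteq S'$ and a sampled cell. Then

$$|\langle\psi\chi_AQ_j\rangle_c|\le\|\psi\|_c\,\|\Pi_c(\chi_AQ_j)\|_c.$$

Condition on $S'$ and the sample, so that $\{a,j\}$ is uniform on $\mathcal P$. Define a linear map by $We_C=r^C\Pi_c\chi_{A\cup C}$ for $C\in\mathcal P$, and $We_C=0$ otherwise. Then $\Pi_c(\chi_AQ_j)=W\Xi e_{\{a,j\}}$, whose conditional mean square is at most

$$\frac{\|W\Xi\|_{\rm HS}^2}{|\mathcal P|}\le\frac{\|W\|_{\rm HS}^2}{|\mathcal P|}\le\frac{\|r\|_\infty^4}{|\mathcal P|}\sum_{C\in\mathcal P}\lambda_c(A\cup C).$$

After averaging over $S'$, the set $A\cup C$ is uniform of size $|A|+2\ge3$. By (4) and $m=O(d^2)$, the expectation is $O(d^{-1}\log^2d)$. There are fewer than $2^n$ sets $A$, so (7) shows that these terms also contribute $o_P(1)$.

Summing over $j\in S$ gives $\mathbb E_w[\psi\zeta]\to0$ in probability. This variable is bounded in $L^2$, by Cauchy–Schwarz and Lemma B.4. It therefore converges to zero in $L^1$. ∎
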